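# Best-of-Both-Worlds Optimality Is Impossible for Nested $m$-Set Semi-Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether one policy can be optimal in both the stochastic and the adversarial setting on every combinatorial action set. We answer negatively, using action sets obtained by nesting $m$-sets. On these sets, the minimax regret for i.i.d. losses with arbitrarily correlated coordinates is $d^{o(1)}m\sqrt T$, essentially the full-information rate. The minimax pseudo-regret against an adaptive adversary is $\Theta(\sqrt{mdT})$, the largest rate possible under semi-bandit feedback. The two differ by a factor $d^{1/6-o(1)}$ at every horizon $T\ge d/m$. We also determine the trade-off between them: unless its adversarial regret is linear, the two worst-case regrets of any policy have product $\Omega(mdT)$, and this is attained up to constants. A polynomial loss is unavoidable for gap-dependent logarithmic regret as well.

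## 1 Introduction

In a combinatorial semi-bandit, a learner repeatedly chooses $m$ of $d$ base-arms from a prescribed family, pays the sum of their losses, and observes each of those losses. The losses are either i.i.d. over time or chosen by an adversary.

On every action set, adversarial regret $O(\sqrt{mdT})$ is achievable (Audibert et al., 2014). So is stochastic regret $O(md\log T/\Delta)$, where $\Delta$ is the smallest suboptimality gap (Kveton et al., 2015). Both bounds are tight for the worst action set.

A Best-of-Both-Worlds (BOBW) policy aims to be optimal in both settings without knowing which one it faces (Bubeck and Slivkins, 2012). The policy HYBRID of Zimmert et al. (2019) attains both bounds above. Chen et al. (2026) showed that Follow-the-Perturbed-Leader (FTPL) is a BOBW policy for $m$-sets, and Chen and Honda (2026) extended its guarantees to matroids.

These results suggest that robustness to an adversary is free. For $m$-sets with $m\le d/2$ it is, because i.i.d. losses already force regret $\Omega(\sqrt{mdT})$ (Lattimore et al., 2018). For general action sets, however, optimality has been measured against the worst set with the same $m$ and $d$. Zimmert et al. (2019) proved optimality for the given set in two cases, the hypercube and $m$-sets, and left the general comparison open. Two questions arise. Do the two settings have the same minimax regret on every action set? If not, can one policy attain both values?

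**Contribution of This Paper and Closely Related Work.** Both answers are negative, by polynomial factors. We give explicit action sets with $m=d^{2/3}$ on which the following rates hold, up to factors $d^{o(1)}$.

| Stochastic regret | Without an adversarial guarantee | With adversarial regret $O(\sqrt{mdT})$ |
|---|---|---|
| Worst case | $d^{2/3}\sqrt T$ | $d^{5/6}\sqrt T$ |
| Gap at least $\Delta$ | at most $d^{4/3}\log T/\Delta$ | $d^{5/3}\log T/\Delta$ |

The lower bounds apply to all policies. Hence no choice of perturbation or regularizer can extend the simultaneous optimality known for $m$-sets to all action sets.

The main technical result is the stochastic upper bound. The optimal *value* of an $m$-set problem can be estimated from a random sample of its base-arms, much faster than an optimal action can be found. We show that this saving can be realized with small regret, and that it multiplies under nesting.

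Earlier impossibility results concern other criteria, namely expected regret in hindsight (Auer and Chiang, 2016) and best-arm identification (Abbasi-Yadkori et al., 2018). Ours holds for pseudo-regret, the criterion of the positive results above. Stochastic semi-bandits are known to be easier when the base-arms are independent (Combes et al., 2015), but we assume no independence. Foster et al. (2022) relate the two settings for convex model classes up to a factor depending on the logarithm of the number of actions. That logarithm is polynomial in $d$ here.

Our policy uses several known ideas. Kong et al. (2020) showed that an optimal value can be easier to estimate than an optimal policy, and Maiti et al. (2026) study the related power of adaptive sampling in linear bandits. We also use successive accepts and rejects (Bubeck et al., 2013), recursive subsampling (Kearns et al., 2002), and the multilevel principle of taking fewer samples at higher accuracy (Giles, 2008).

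## 2 Problem Setup

Let $\mathcal A\subset\{0,1\}^d$ consist of vectors with exactly $m$ ones. In round $t\in[T]$, the environment chooses $\ell_t\in[0,1]^d$ and the learner simultaneously chooses $a_t\in\mathcal A$. The learner then sees $\ell_{t,i}$ for those $i$ with $a_{t,i}=1$. The horizon is known, and the pseudo-regret is
$$\mathcal R(T)=\max_{a\in\mathcal A}\mathbb E\Big[\sum_{t=1}^T\langle \ell_t,a_t-a\rangle\Big].$$

For a given policy, we consider three suprema of $\mathcal R(T)$.

- $\mathcal R_{\rm sto}(T)$ is taken over i.i.d. losses from any distribution on $[0,1]^d$. We write $\mu$ for the mean and $a^*$ for an optimal action.
- $\mathcal R_\Delta(T)$ is taken over those i.i.d. losses with $\langle\mu,a-a^*\rangle\ge\Delta$ for all $a\ne a^*$.
- $\mathcal R_{\rm adv}(T)$ is taken over all possibly randomized adversaries, which may use past actions and losses. This is the model of Zimmert et al. (2019) and Chen et al. (2026).

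Clearly $\mathcal R_{\rm sto}(T)\le\mathcal R_{\rm adv}(T)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

We use Theorem 1 of Zimmert et al. (2019). It states that, on any action set and without knowing the horizon, HYBRID has $\mathcal R_{\rm adv}(T)=O(\sqrt{mdT})$ and $\mathcal R_\Delta(T)=O(md\log T/\Delta)$.

### 2.1 Nested $m$-Sets

Fix $M=2^b$ with an integer $b\ge1$, an integer $s\ge M^2$, and $N=sM$. The set $\mathcal A_0$ has one base-arm and one action. The set $\mathcal A_h$ is built from $N$ disjoint copies of $\mathcal A_{h-1}$, called its *children*. An action selects exactly $s$ children and one action in each of them. Thus $\mathcal A_1$ is an ordinary $m$-set, and $\mathcal A_h$ has
$$m=s^h,\qquad d=N^h,\qquad K:=d/m=M^h.$$

In the stochastic setting, the *value* of a copy is its smallest expected loss divided by the size of its actions. Its *normalized regret* is its regret divided by the same size. Let $v_i\in[0,1]$ be the value of child $i$, and let $\Phi(U,q)$ be the sum of the $q$ smallest $v_i$ with $i\in U$. The value of $\mathcal A_h$ is then $v=\Phi([N],s)/s$.

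### 2.2 Nested Elimination with Subsampling

The policy $\mathsf{NES}_h(n)$ plays for exactly $n$ rounds and returns an estimate of $v$. For $h=0$ it returns the empirical mean. A *call of length $n'$* on a child is a fresh run of $\mathsf{NES}_{h-1}(n')$ on that child. In every round, $s$ calls on distinct children run in parallel.

Let $L_r$ be the smallest odd integer that is at least $8\log(100N4^r)$. For a sufficiently large absolute constant $C_1$, put
$$\Gamma=\sum_{r\ge0}L_r\min\{1,N4^{-r}\}=\Theta(\log^2N),\qquad \kappa=C_1\log N,\qquad B=\kappa^{h-1}.$$

The policy maintains a set $S$ of accepted children, a set $U$ of undecided children, a set $V$ of playable children, a quota $q$ and a weight $\omega$. To *accept* $i\in U$ means to move it to $S$, record $\omega_i:=\omega$, and decrease $q$ by one.

**Algorithm 1: $\mathsf{NES}_h(n)$ for $h\ge1$.**

1. If $n<\Gamma$, play arbitrarily and return $0$. Otherwise let $\rho$ be the largest integer with $4^\rho\Gamma\le n$. Set $\sigma=B2^{-\rho}$ and $\epsilon_r=2^r\sigma$.
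2. Set $S=\varnothing$, $U=V=[N]$, $q=s$ and $\omega=1$.
3. For phases $r=\rho+b,\rho+b-1,\dots,0$:
   - **Halve (only if $r<b$).** If $q$ is odd, accept any member of $U$. Then replace $U$ by a uniformly random subset of size $\lceil|U|/2\rceil$, halve $q$, and double $\omega$.
   - **Stop.** If $\omega q\le2^{-r}s$, accept any $q$ members of $U$ and go to Step 4.
   - **Evaluate.** If $r>\rho$, set $\hat v_i=0$ for $i\in U$ without playing. Otherwise let $k=s-|S|$, and cover $U$ by $\lceil|U|/k\rceil$ batches, each a $k$-subset of $V\setminus S$. For each batch in turn, make $L_r$ consecutive calls of length $4^{\rho-r}$ on every member. Let $\hat v_i$ be the median output for $i$ in its first batch. Meanwhile, run one call lasting the whole phase on each member of $S$.
   - **Eliminate.** Let $\hat\theta$ be the $q$-th smallest $\hat v_i$ in $U$. Accept those with $\hat v_i<\hat\theta-2\epsilon_r$, and delete from $U$ those with $\hat v_i>\hat\theta+2\epsilon_r$. If $r\ge b$, set $V:=S\cup U$.
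4. Choose any $s$-set between $S$ and $V$. Make $L_0$ calls of length $4^\rho$ on each member, and let $\hat v_i$ be the median output. Spend the remaining rounds on one further call on each member.
5. Return $\hat v=\frac1s\sum_{i\in S}\omega_i\hat v_i$.

The phases $r\ge b$ discard children that are expensive to play. The later phases solve ever smaller random miniatures of the remaining problem, at ever higher accuracy. The set $S$ need not be close to optimal, but its weighted value is close to $v$.

## 3 Regret Bounds

Throughout this section the action set is $\mathcal A_h$ with $h\ge2$. Define
$$\Lambda=mh\sqrt N\,(C_1\log N)^h.$$
For fixed $h$, this is $m\,d^{1/(2h)}$ up to logarithmic factors. Our main example is
$$M=2^h,\quad s=4^h,\qquad\text{so that}\quad d=2^{3h^2},\quad m=d^{2/3},\quad \Lambda=m\,e^{O(h\log h)}=m\,d^{o(1)}.\tag{1}$$

**Theorem 1.** *For every $T\ge1$, the policy $\mathsf{NES}_h(T)$ satisfies $\mathcal R_{\rm sto}(T)\le\Lambda\sqrt T$. Every policy has $\mathcal R_{\rm sto}(T)=\Omega(m\sqrt T)$, even with full information.*

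The upper bound has no factor $\log T$, so the following separation persists as $T\to\infty$.

**Theorem 2.** *For every $T\ge1$, every policy satisfies*
$$\mathcal R_{\rm adv}(T)\ge\frac{mT}{128}\qquad\text{or}\qquad \mathcal R_{\rm sto}(T)\,\mathcal R_{\rm adv}(T)\ge2^{-17}mdT.$$
*In particular, the adversarial minimax regret is $\Theta(\sqrt{mdT})$ for $T\ge K$.*

Under (1), the two minimax regrets are $d^{2/3+o(1)}\sqrt T$ and $\Theta(d^{5/6}\sqrt T)$. For $T\ge d$, every policy exceeds one of them by a factor of at least $d^{1/12-o(1)}$. The next theorem shows that the trade-off is tight.

**Theorem 3.** *For $T\ge K$ and $1\le\lambda\le\sqrt{md}/\Lambda$, some policy satisfies both*
$$\mathcal R_{\rm sto}(T)=O\big(\sqrt{mdT}/\lambda\big)\qquad\text{and}\qquad\mathcal R_{\rm adv}(T)=O\big(\lambda\sqrt{mdT}\big).$$

BOBW guarantees are often stated through gap-dependent regret, and the conflict appears there too. In both parts of the next theorem, the policy may know $\Delta$.

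**Theorem 4.** *Let $0<\Delta\le1/64$. For $T\ge2$, some policy has $\mathcal R_\Delta(T)=O(\Lambda^2\log T/\Delta)$. In contrast, suppose that a sequence of policies has $\mathcal R_{\rm adv}(T)\le GT^{1-\gamma}$ for all $T$, where $\gamma\in(0,1/2]$ and $G$ does not depend on $T$. Then*
$$\liminf_{T\to\infty}\frac{\mathcal R_\Delta(T)}{\log T}\ge2^{-16}\,\frac{\gamma\,md}{s\Delta}.$$

Under (1) we have $s=d^{o(1)}$, so robustness costs a factor $d^{1/3-o(1)}$. Finally, the adversary in Theorem 2 cannot be made oblivious at all horizons.

**Theorem 5.** *Let $h=2$, let $M$ be a power of $32$, and let $s=M^2$ and $T=K$. Some policy has regret $O(mT^{9/10}\sqrt{\log T})$ on every loss sequence fixed in advance, whereas every policy has $\mathcal R_{\rm adv}(T)=\Omega(mT)$.*

Theorem 1 is proved in Section 4, Theorems 2–4 in Section 5, and Theorem 5 in Appendix A.

## 4 Regret Analysis

We argue by induction on $h$. In Sections 4.1–4.3 we assume that, for every i.i.d. loss distribution and every $n'\ge1$, a call of length $n'$ on child $i$ satisfies
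$$\mathbb E[\text{normalized regret}]\le A\sqrt{n'},\qquad \mathbb P\big[|\text{output}-v_i|>B/\sqrt{n'}\big]\le\tfrac14,\tag{2}$$
where $B\ge1$. We also assume $n\ge\Gamma$, so that
$$2^\rho=\Theta(\sqrt n/\log N),\qquad \sigma=O(B\log N/\sqrt n).\tag{3}$$

The length of a call is fixed when it starts, and the call uses fresh rounds. Hence (2) holds conditionally on the past. We never use independence between simultaneous calls. The hidden constants in Sections 4.1–4.3 do not depend on $C_1$.

### 4.1 General Tools for Analysis

**Lemma 6.** *Algorithm 1 is well defined and uses exactly $n$ rounds. When phase $r$ evaluates, we have $|U|\le s\min\{2^r,M\}$, and the phase lasts at most*
$$D_r:=L_r4^\rho\min\{1,N4^{-r}\}$$
*rounds.*

**Proof.** Whatever the estimates are, every step preserves
$$\sum_{i\in S}\omega_i+\omega q=s,\qquad 0\le q\le|U|,\qquad S\cup U\subset V,\qquad |V|\ge s.$$
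In particular, the loop stops at $r=0$ at the latest. Phase $r<b$ evaluates after $b-r$ halvings, which gives the bound on $|U|$.

If phase $r$ evaluates, then $k\ge\omega q>2^{-r}s$. There are therefore at most $\min\{4^r,N\}$ batches, which gives $D_r$. The evaluation in Step 4 lasts $D_0$ rounds, and $\sum_{r\ge0}D_r=4^\rho\Gamma\le n$. ∎

Since the loop never evaluates at $r=0$, we refer to the plays of Step 4 as phase $0$. Phase $r$ *fails* if one of its estimates has $|\hat v_i-v_i|>\epsilon_r$. This cannot happen for $r>\rho$, where $\epsilon_r\ge1$. For $r\le\rho$, (2) and Hoeffding's inequality give
$$\mathbb P[\text{phase }r\text{ fails}]\le Ne^{-L_r/8}\le4^{-r}/100.\tag{4}$$

We track the quantity
$$\Psi=\sum_{i\in S}\omega_iv_i+\omega\,\Phi(U,q),$$
which initially equals $sv$.

**Lemma 7.** *If phase $r\ge1$ does not fail, its elimination step leaves $\Psi$ unchanged. Afterwards, the values in $U$ lie in an interval of length $6\epsilon_r$.*

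**Proof.** The $q$-th smallest true value $\theta$ in $U$ satisfies $|\theta-\hat\theta|\le\epsilon_r$. Thus every newly accepted child has $v_i<\theta$, and every deleted child has $v_i>\theta$. This proves the first claim. Every remaining child has $|v_i-\hat\theta|\le3\epsilon_r$. ∎

The next lemma controls halving. Its bound depends on the quota and not on $|U|$.

**Lemma 8.** *Suppose that the values in $U$ lie in $[u,u+w]$ and that $q\le|U|$ is even. If $U'$ is a uniformly random subset of size $\lceil|U|/2\rceil$, then*
$$\mathbb E\big|2\Phi(U',q/2)-\Phi(U,q)\big|\le w(\sqrt{2q}+1).$$

**Proof.** Let $F(z)=|\{i\in U:v_i\le z\}|$ and $X(z)=2|\{i\in U':v_i\le z\}|$. Then
$$\Phi(U,q)=qu+\int_u^{u+w}(q-F(z))_+\,dz,\qquad 2\Phi(U',q/2)=qu+\int_u^{u+w}(q-X(z))_+\,dz.$$
Fix $z$. Since $X/2$ is hypergeometric, $F\le\mathbb EX\le F+1$ and $\operatorname{Var}X\le F$.

If $F\le2q$, the expected absolute difference of the integrands is at most $\mathbb E|X-F|\le\sqrt{2q}+1$. If $F>2q$, the first integrand is zero, and
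$$(q-X)_+\le(\mathbb EX-X-F/2)_+\le\frac{(\mathbb EX-X)^2}{2F}.$$
The last expression has mean at most $1/2$. Integrating over $z$ proves the lemma. ∎

### 4.2 Estimation Error

**Lemma 9.** *With probability at least $3/4$, we have $|\hat v-v|=O(B\log N/\sqrt n)$.*

**Proof.** Suppose that no phase before $r$ has failed. By Lemma 7, at the start of phase $r$ the values in $U$ lie in an interval of length $w=6\epsilon_{r+1}$. This also holds in the first phase, where $w\ge1$.

Consider the halving in phase $r=b-1-j$, where $0\le j<b$. Before it, $\omega=2^j$, $q\le2^{-j}s$ and $\omega w=6M\sigma$. The parity adjustment changes $\Psi$ by at most $\omega w$. By Lemma 8, the conditional expected absolute change of $\Psi$ in the whole step is at most
$$6M\sigma\big(\sqrt{2^{1-j}s}+2\big).$$
Summing over $j$ gives $O(M\sigma(\sqrt s+b))=O(s\sigma)$, because $s\ge M^2$.

The stopping step changes $\Psi$ by at most $\omega qw\le2^{-r}s\cdot6\epsilon_{r+1}=12s\sigma$. After it, $\Psi=\sum_{i\in S}\omega_iv_i$ and the weights sum to $s$. If phase $0$ does not fail, then $|\hat v-\Psi/s|\le\sigma$. Therefore
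$$\mathbb E\big[|\hat v-v|\,\mathbf 1[\text{no phase fails}]\big]=O(\sigma).$$
By (4), some phase fails with probability less than $1/50$. Markov's inequality and (3) finish the proof. ∎

### 4.3 Regret Decomposition

Let $P_t$ be the set of children played in round $t$. Let $\bar\mu_{t,i}$ be the normalized expected loss of the action played in child $i$. Then
$$\frac{\langle\mu,a_t-a^*\rangle}{m}=\frac1s\sum_{i\in P_t}(\bar\mu_{t,i}-v_i)+\Big(\frac1s\sum_{i\in P_t}v_i-v\Big).$$
We call the two summands the *inner term* and the *selection term*.

**Lemma 10.** *The expected sum of the inner terms is $O(A\sqrt n\log N)$.*

**Proof.** By (2), a call of length $n'$ contributes at most $A\sqrt{n'}/s$ in expectation.

Consider phase $r$ with $1\le r\le\rho$. The calls on $S$ contribute at most $A\sqrt{D_r}$ in total. By Lemma 6, the number of other calls is at most
$$(|U|+k)L_r\le2sL_r\min\{2^r,M\},$$
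and each has length $4^{\rho-r}$. Step 4 contributes at most $AL_02^\rho+A\sqrt n$. The total is thus at most
$$A\sqrt n+A\sum_{r\ge0}\Big(\sqrt{D_r}+2L_r2^\rho\min\{1,M2^{-r}\}\Big)=A\sqrt n+O(A2^\rho\log^2N).$$
Now apply (3). ∎

**Lemma 11.** *The expected sum of the selection terms is $O(B\sqrt{Nn}\log N)$.*

**Proof.** Suppose that phase $j\ge b$ has been completed and that no phase has failed so far. Write $S_j,U_j$ for the sets at that time. Every later $P_t$ lies between $S_j$ and $S_j\cup U_j$. By Lemma 7, so does some optimal set of children, and every later selection term is at most $6\epsilon_j$. The same bound is trivial for $j>\rho+b$.

Let $R$ be the largest index of a failed phase, with $R=-\infty$ if there is none. For a round in phase $r$, take $j=1+\max\{r,b-1,R\}$. If $j>\rho+b$ or phase $j$ was completed, the selection term is at most
$$6\epsilon_j\le12\sigma(2^r+M+2^R).\tag{5}$$

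Otherwise the round belongs to Step 4, and the loop stopped at an index of at least $j$, before any halving or failure. Then $P_t=S$ and all weights equal one. The bound on the stopping step in Lemma 9 shows that the selection term is at most $12\sigma$. So (5) holds in this case too.

By (4), $\mathbb E[2^R]\le1$. Also $M\le\sqrt N$, and
$$\sum_r2^rD_r=4^\rho\sum_rL_r\min\{2^r,N2^{-r}\}=O(n\sqrt N).$$
Summing (5) over the rounds gives $O(\sigma n\sqrt N)$, and (3) proves the lemma. ∎

### 4.4 Proof of Theorem 1

We claim that $\mathsf{NES}_h$ satisfies the guarantees in (2) with
$$A_h=h\sqrt N\kappa^h,\qquad B_h=\kappa^h.$$
For $h=0$, the regret is zero and Chebyshev's inequality gives the error bound.

Let $h\ge1$. If $n<\Gamma$, the normalized regret is at most $n\le\kappa\sqrt n$, and the error is at most $1\le\kappa/\sqrt n$. If $n\ge\Gamma$, Lemma 9 gives the error coefficient $\kappa B_{h-1}=B_h$. Lemmas 10 and 11 give the regret coefficient
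$$\kappa\big(A_{h-1}+\sqrt NB_{h-1}\big)=A_h.$$
The factor $\sqrt N$ enters this recursion additively, so it is not raised to the power $h$. Since $\Lambda=mA_h$, the upper bound follows.

For the lower bound, fix an action $a$. Some action is disjoint from it, because $N\ge2s$. Give all base-arms of $a$ one common Bernoulli loss with mean $1/2\pm\delta$, and give all other base-arms the loss $1/2$.

With $z=\sum_t\langle a,a_t\rangle/(mT)\in[0,1]$, the regrets under the two signs are $\delta mT\,\mathbb E_+[z]$ and $\delta mT\,\mathbb E_-[1-z]$. For $\delta=1/(8\sqrt T)$, Pinsker's inequality bounds the total variation distance between the two loss sequences by $1/2$. The two regrets therefore sum to at least $\delta mT/2$. ∎

## 5 Trade-off Between the Two Settings

### 5.1 Regret Lower Bounds

Fix an action $a^0$. Let $Z$ be the set of base-arms in the $N-s$ children that $a^0$ does not use, so that $|Z|\ge d/2$. For $\varepsilon\in(0,1/64]$, define the distribution $\mathcal D_\varepsilon$ as follows.

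- Base-arms of $a^0$ have loss $1/2-\varepsilon$.
- Base-arms in $Z$ have independent Bernoulli$(1/2)$ losses.
- All other base-arms have loss $1$.

**Lemma 12.** *Let $t_0,t_1$ be integers with $0\le2t_0\le t_1\le T$. If a policy has $\mathcal R_{\rm adv}(T)<\varepsilon mt_1$, then its regret under $\mathcal D_\varepsilon$ during rounds $t_0+1,\dots,t_1$ is at least $2^{-16}d/\varepsilon$.*

**Proof.** Let $n=\lfloor(64\varepsilon)^{-2}\rfloor\ge2^{-13}\varepsilon^{-2}$. Let $Q$ be the expected total number of plays of base-arms in $Z$ during these rounds under $\mathcal D_\varepsilon$. Each such play costs $\varepsilon$, so the conclusion holds if $Q>|Z|n/4$. We assume $Q\le|Z|n/4$ and construct an adversary that forces regret $\varepsilon mt_1$.

*The adversary.* For each $i\in Z$, draw a tape $\xi_{i,1},\xi_{i,2},\dots$ of independent uniform signs. Use $\mathcal D_\varepsilon$ up to round $t_0$, and zero losses after round $t_1$. In between, keep the losses outside $Z$ as in $\mathcal D_\varepsilon$, and set
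$$\ell_{t,i}=\frac{1-\xi_{i,J_i(t)+1}}2\qquad(i\in Z),$$
where $J_i(t)$ counts the plays of $i$ in rounds $t_0+1,\dots,t-1$.

A tape advances only when it is observed. Averaged over the tapes, the learner's history through round $t_1$ therefore has exactly its law under $\mathcal D_\varepsilon$. Its expected loss in each of these rounds is at least $m/2-\varepsilon m$.

*The comparator.* Pair the base-arms within each copy of $\mathcal A_1$ in $Z$, and write $i'$ for the partner of $i$. Define
$$\chi_i=\operatorname{sign}\Big(\sum_{j=1}^{2n}\xi_{i,j}\Big),\qquad x_i=\frac m{|Z|}\Big(1+\frac{\chi_i-\chi_{i'}}2\Big)\qquad(i\in Z),$$
and put $x_i=0$ outside $Z$.

Then $x\in\operatorname{conv}(\mathcal A_h)$. To see this, select $s$ of the children in $Z$ uniformly, and continue uniformly down to the copies of $\mathcal A_1$. In each selected copy, choose an $s$-set with marginals $M^{-1}(1+(\chi_i-\chi_{i'})/2)$. This is possible because these numbers lie in $[0,1]$ and sum to $s$. The resulting action has mean $x$.

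*The advantage of the comparator.* Fix $t\in(t_0,t_1]$ and $i\in Z$. Condition on all randomness except tape $i$, and omit the index $i$. Then $J=J_i(t)$ is a bounded stopping time for this tape. Hence $\xi_{J+1}$ has mean zero and is uncorrelated with $\chi_{i'}$.

For $j\le n$, let $\bar\xi_j$ be the mean of $\xi_{j+1},\dots,\xi_{2n}$. By exchangeability, $\bar\xi_j$ is the conditional mean of $\xi_{j+1}$ given $\bar\xi_0,\xi_1,\dots,\xi_j$. It is also a martingale for this filtration, as in the classical game of betting on the next card of a deck. Optional stopping and the sharp Khintchine inequality (Szarek, 1976) give
$$\mathbb E[\chi\,\bar\xi_{J\wedge n}]=\mathbb E|\bar\xi_0|\ge\frac1{2\sqrt n}.$$

Since $\chi$ is nondecreasing in every symbol, $\mathbb E[\chi\,\xi_{J+1}\mathbf 1[J\ge n]]\ge0$. Moreover, the event $\{J\ge n\}$ is independent of $\bar\xi_n$, and $\mathbb E|\bar\xi_n|\le1/\sqrt n$. Thus
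$$\mathbb E[\chi\,\xi_{J+1}]\ge\mathbb E[\chi\,\bar\xi_{J\wedge n}]-\mathbb E\big[\chi\,\bar\xi_n\mathbf 1[J\ge n]\big]\ge\frac{1/2-\mathbb P[J\ge n]}{\sqrt n}.$$

Now remove the conditioning. By Markov's inequality, $\sum_{i\in Z}\mathbb P[J_i(t)\ge n]\le Q/n\le|Z|/4$. Consequently,
$$\mathbb E\langle\ell_t,x\rangle=\frac m2-\frac m{4|Z|}\sum_{i\in Z}\mathbb E\big[\chi_i\,\xi_{i,J_i(t)+1}\big]\le\frac m2-\frac m{16\sqrt n}\le\frac m2-4\varepsilon m.$$
For $t\le t_0$ we have $\mathbb E\langle\ell_t,x\rangle=m/2$. Therefore
$$\mathbb E\sum_{t=1}^T\langle\ell_t,a_t-x\rangle\ge4\varepsilon m(t_1-t_0)-\varepsilon mt_1\ge\varepsilon mt_1.$$

This inequality holds for some fixed realization of the tapes. That realization defines an admissible adversary and a deterministic point $x\in\operatorname{conv}(\mathcal A_h)$. By linearity, the inequality also holds for some fixed action in place of $x$, which contradicts the hypothesis. ∎

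**Proof of Theorem 2.** Lemma 12 with $\varepsilon\to0$ shows that $\mathcal R_{\rm adv}(T)>0$. If $\mathcal R_{\rm adv}(T)<mT/128$, apply the lemma with $t_0=0$, $t_1=T$ and $\varepsilon=2\mathcal R_{\rm adv}(T)/(mT)$. This gives the product bound.

Since $\mathcal R_{\rm sto}(T)\le\mathcal R_{\rm adv}(T)$, we obtain $\mathcal R_{\rm adv}(T)=\Omega(\min\{mT,\sqrt{mdT}\})$. HYBRID matches this for $T\ge K$. ∎

### 5.2 Proof of Theorem 3

We use a test-and-switch rule in the spirit of Bubeck and Slivkins (2012). Put $p=\lambda^{-2}$ and $\theta=\lambda\sqrt{mdT}$. Since $\Lambda\ge m$, we have $\lambda^2\le K\le T$.

In each round, draw $\beta_t\sim\text{Bernoulli}(p)$. Give the round and its feedback to HYBRID if $\beta_t=1$, and to $\mathsf{NES}_h(T)$ otherwise. As soon as
$$Y_t=\sum_{u\le t}(1-\beta_u/p)\langle\ell_u,a_u\rangle$$
reaches $\theta$, switch permanently to a fresh copy of HYBRID. Let $\tau\le T$ be the last round before the switch, with $\tau=T$ if there is no switch.

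For any fixed action $a$ and any adversary,
$$\mathbb E\sum_{t\le\tau}\beta_t\langle\ell_t,a_t-a\rangle=O\big(\sqrt{md\,pT}\big).\tag{6}$$
Indeed, pad the losses of the first copy of HYBRID with zeros after round $\tau$, and apply its guarantee at horizon $\lceil pT\rceil$. Its expected number of further rounds is at most $\sqrt{pT}$, and each costs at most $m$.

*Adversarial setting.* The coin $\beta_t$ is independent of $\ell_t$ and the past. Hence
$$\mathbb E\sum_{t\le\tau}\langle\ell_t,a_t-a\rangle=\mathbb E[Y_\tau]+\frac1p\,\mathbb E\sum_{t\le\tau}\beta_t\langle\ell_t,a_t-a\rangle.$$
By $Y_\tau\le\theta+m$ and (6), this is $O(\lambda\sqrt{mdT})$. The rounds after the switch add $O(\sqrt{mdT})$.

*Stochastic setting.* Until the switch, $\mathsf{NES}_h(T)$ executes a prefix of its run on i.i.d. losses. It therefore contributes at most $\Lambda\sqrt T\le\sqrt{mdT}/\lambda$. By (6), HYBRID contributes the same order.

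It remains to bound the probability of a switch. Let $a_t^{\rm N}$ and $a_t^{\rm H}$ be the actions that the two policies would play in round $t$. Given these actions and the past, the increment of $Y$ has second moment at most $m^2\lambda^2$ and mean
$$(1-p)\langle\mu,a_t^{\rm N}-a_t^{\rm H}\rangle\le(1-p)\langle\mu,a_t^{\rm N}-a^*\rangle.$$
The right-hand sides are nonnegative, and their sum up to $\tau$ has expectation at most $\Lambda\sqrt T$. Apply Markov's inequality to this sum and Doob's inequality to the martingale part of $Y$. This gives
$$\mathbb P[\text{switch}]\le\frac{2\Lambda\sqrt T}\theta+\frac{4m^2\lambda^2T}{\theta^2}\le\frac6{\lambda^2}.$$
A switch costs $O(\sqrt{mdT})$ in conditional expectation, which completes the proof. ∎

### 5.3 Proof of Theorem 4

For the upper bound, let $n=\lceil64\Lambda^2/\Delta^2\rceil$. By Theorem 1, a run of $\mathsf{NES}_h(n)$ has at most $\Lambda\sqrt n/\Delta\le n/8$ suboptimal rounds in expectation. Its most frequent action is therefore $a^*$ with probability at least $3/4$.

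Make $\lceil8\log T\rceil$ runs, stopping early if the horizon is reached, and then commit to the action that wins the most runs. By Hoeffding's inequality, this action is wrong with probability at most $1/T$. The regret is at most
$$\Lambda\sqrt n\,\lceil8\log T\rceil+m=O(\Lambda^2\log T/\Delta).$$

For the lower bound, take $\varepsilon=s\Delta/m\le1/64$. Under $\mathcal D_\varepsilon$, any action other than $a^0$ uses either a base-arm with loss $1$ or at least $m/s$ base-arms in $Z$. Its gap is thus at least $\Delta$.

Apply Lemma 12 to the disjoint intervals $(2^{j-1},2^j]$ with $j\ge1$ and $GT^{1-\gamma}/(\varepsilon m)<2^j\le T$. There are $(\gamma-o(1))\log_2T$ of them, and each contributes at least $2^{-16}md/(s\Delta)$. ∎

## 6 Conclusion

On nested $m$-sets, stochastic semi-bandits are essentially as easy as full-information learning, while adversarial semi-bandits are as hard as on the worst action set. No policy attains both rates, and their trade-off is $\mathcal R_{\rm sto}\mathcal R_{\rm adv}\asymp mdT$.

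Two questions remain open. We have not shown that $d^{1/6}$ is the largest possible ratio between the two minimax regrets. We also do not determine the minimax regret against oblivious adversaries at long horizons, since Theorem 5 treats only $T=K$.

## Appendix A. Proof of Theorem 5

The lower bound is Theorem 2 at $T=K$. For the upper bound, write $M=k^5$, so that $T=k^{10}$. Divide the rounds into $k^2$ blocks, and each block into $k^2$ segments of length $kM$. Let $v_{j,i}$ be the value of child $i$ under the average loss vector of block $j$.

*Estimation.* Partition the children into $M$ groups of size $s$. At the start of each block, draw a fresh uniform $s$-subset of base-arms in every child. In each segment, assign distinct uniformly random rounds to the groups. In the round assigned to a group, play the sampled base-arms of its children. These rounds form a fraction $1/k$ of the horizon.

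For each sampled base-arm, the mean of its $k^2$ independent observations is unbiased for its block average. By Hoeffding's inequality, the largest error within a child has expectation $O(\sqrt{\log M}/k)$.

Let $\hat v_{j,i}$ be the mean of the $s/M$ smallest estimates in child $i$. A uniform $s$-subset is the result of $b$ successive halvings. Applying Lemma 8 to each of them with $w=1$ bounds the expected subsampling error by $O(\sqrt{M/s})$. Hence
$$\mathbb E|\hat v_{j,i}-v_{j,i}|=O(\sqrt{\log M}/k).\tag{7}$$

*Play.* Choose $s$ children for block $j$ by running Component Hedge on the earlier vectors $\hat v_1,\dots,\hat v_{j-1}$. For $s$-subsets of $N$ items with losses in $[0,1]$, this full-information algorithm has regret $O(s\sqrt{J\log(N/s)})$ over $J$ steps (Koolen et al., 2010). With $J=k^2$, its normalized average regret is $O(\sqrt{\log M}/k)$.

In the remaining rounds of the block, run a fresh copy of HYBRID in each chosen child $i$. Its expected normalized loss, divided by the block length $k^8$, is at most $v_{j,i}+O(\sqrt{M/k^8})=v_{j,i}+O(1/k)$.

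Because the losses are fixed in advance, $\hat v_j$ is independent of the children chosen for block $j$. Thus (7) applies both to those children and to the children of the best fixed action. In block $j$, that action has normalized average loss at least $v_{j,i}$ in each child $i$ it uses. Adding the errors gives regret
$$O\big(mT\sqrt{\log M}/k\big)=O\big(mT^{9/10}\sqrt{\log T}\big).\qquad∎$$
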